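# THE FASTEST $L_1$ RATE OF THE KERNEL ESTIMATE FOR DENSITIES WITH A GAP

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $R_n(f)$ be the least expected $L_1$ error of a kernel estimate of a density $f$ on the real line, the nonrandom kernel being free to depend upon $n$ and $f$. We show that if $f$ vanishes on some interval, then $R_n(f)$ is of larger order than $(\log\log n)^{3/2}/\sqrt n$, and

$$\sum_{n\ge3}\frac{(\log\log n)^2}{n^2R_n(f)^2\log n}<\infty .$$

This test is exact. If a sequence $r_n$ passes it and $nr_n^2$ is nondecreasing, then $R_n(f)=O(r_n)$ for some density that vanishes on an interval. If the shape of the kernel is fixed, or if $f$ must vanish on a half-line, the exact test is $\sum(nr_n)^{-2}<\infty$ instead.

KEY WORDS AND PHRASES. Density estimation, $L_1$ error, kernel estimate, lower bounds, characteristic function, gap theorems, quasi-analyticity.

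AMS SUBJECT CLASSIFICATIONS. 62G07, 60E10, 42A38.

## 1. Introduction.

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on the real line. A **kernel** is a real integrable function $K$ with $\int K=1$. Put

$$f_n(x)=\frac1n\sum_{i=1}^nK(x-X_i),\qquad J_n(f,K)=\mathbf E\int|f_n-f|,\qquad R_n(f)=\inf_KJ_n(f,K).$$

The kernel may take negative values and may be tailored to $n$ and $f$, but not to the data. The **standard kernel estimate** is the special case $K(x)=L_h(x)=L(x/h)/h$, where $L$ is fixed and only $h$ changes with $n$.

Devroye (1989) proved that for all $n$ and $f$,

$$R_n(f)\ge\frac1{\sqrt{528\,n}}.\tag{1}$$

A bound that depends upon $f$ was given by Devroye (1988). Let $\varphi$ be the characteristic function of $f$, and let $\Phi(u)$ be the Lebesgue measure of $\{|\varphi|\ge u\}$. If $\int\sqrt f<\infty$ and the kernels $K_n$ satisfy some regularity conditions, then

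$$J_n(f,K_n)\ge(1+o(1))\inf_{0\le u\le1}\max\left(u,\frac{\int\sqrt f\,\sqrt{\Phi(2u)}}{8\sqrt{2\pi n}}\right).\tag{2}$$

The order $n^{-1/2}$ is reached when $\varphi$ has bounded support and $f$ has a finite second moment; see Devroye (1988, 1992). For the corresponding $L_2$ theory, see Watson and Leadbetter (1963), Davis (1977), and Chacón, Montanero and Nogales (2007).

These best densities are analytic, and so are positive almost everywhere. The density of a nonnegative variable, or of a population with separated clusters, is not. Say that a function has a **gap** if it vanishes almost everywhere on some nonempty open interval. We ask how close to $n^{-1/2}$ the error can come when $f$ has a gap. For the standard kernel estimate under the usual conditions on $L$, it is known that $n^{-1/2}$ itself is out of reach (Devroye and Györfi, 1985, Theorem 5.16). For general kernels, we know of no earlier bound of larger order than (1) that covers all densities with a gap, and we will see that (2) cannot provide one.

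We answer the question with an exact series test. The critical rate is $(\log\log n)^{3/2}/\sqrt n$, up to triple logarithms. For the standard kernel estimate it is $\sqrt{\log n/n}$, up to double logarithms.

The Fourier analysis that we use descends from the gap theorems of Levinson (1940) and Beurling (see Koosis, 1988, chapter VII). Sets that can carry a function or measure whose transform has a gap were studied by Benedicks (1984) and Poltoratski (2012). Lemma 3 below is a variant of such results, for transforms that are only small off the set. Functions with a gap whose transform lives on a set of finite measure go back to Kargaev (1982), and the use of infinite convolutions to Ingham (1934). The statistical problem calls for two further ingredients. One is a bound showing that the $L_1$ error depends upon the number of frequency bands passed by the kernel, however narrow they are. The other is the construction of a nonnegative function with a gap that uses as few bands as the gap theorem permits.

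## 2. The main results.

For integrable $g$ we write $\hat g(t)=\int e^{itx}g(x)\,dx$, so that $\varphi=\hat f$. The intervals $[k,k+1)$, $k$ an integer, are called **cells**. Let $N_g(u)$ be the number of cells that meet $\{|\hat g|\ge u\}$. It is finite for $u>0$, and $N_f(u)\ge\Phi(u)$.

THEOREM 1. *For every density $f$ there is a constant $c>0$ such that, for all $n$ and all $0<u\le1$,*

$$R_n(f)\ge c\,\min\left(u,\sqrt{\frac{N_f(u)}n}\right).$$

The next two theorems form our main result. No smoothness or tail condition is imposed in the first.

THEOREM 2. *If the density $f$ has a gap, then*

$$\lim_{n\to\infty}\frac{\sqrt n\,R_n(f)}{(\log\log n)^{3/2}}=\infty\qquad\text{and}\qquad\sum_{n\ge3}\frac{(\log\log n)^2}{n^2R_n(f)^2\log n}<\infty .$$

A positive sequence $r_n$ is called a **rate** if $nr_n^2$ is nondecreasing.

THEOREM 3. *Let $r_n$ be a rate with*

$$\sum_{n\ge3}\frac{(\log\log n)^2}{n^2r_n^2\log n}<\infty .\tag{3}$$

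*Then there is a density $f$ that vanishes on $[-1,1]$ and has $R_n(f)=O(r_n)$. Moreover, $f$ has a finite second moment, and its characteristic function vanishes off a set of finite Lebesgue measure.*

Theorems 1 and 2 are proved in section 4, and Theorem 3 in section 6. Section 5 treats the standard kernel estimate and densities on a half-line.

## 3. Discussion of the theorems.

**The critical rate.** A rate $r_n$ satisfies $R_n(f)=O(r_n)$ for some density with a gap if and only if (3) holds. For example,

$$\frac{(\log\log n)^{3/2}(\log\log\log n)^{\alpha}}{\sqrt n}$$

can be achieved when $\alpha>1/2$, and cannot be achieved when $\alpha\le1/2$. □

**Measure versus number of cells.** For the densities of Theorem 3, $\int\sqrt f$ is finite and $\Phi$ is bounded. The right-hand side of (2) is therefore $O(n^{-1/2})$, while the true error is larger by more than a factor $(\log\log n)^{3/2}$. Thus (2) is not always attainable, even in the class in which it is smallest. □

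**The barrier is absent in $L_2$.** For the same densities, let $K$ be the square integrable function whose transform is the indicator of $\{\varphi\ne0\}$. Then $f_n$ is unbiased, and $\mathbf E\int(f_n-f)^2\le\int K^2/n$. □

**Flat pieces.** Theorem 2 remains valid if $f$ is merely constant, or a polynomial, on some interval. Indeed, let $g$ be $2^{-k}$ times the $k$-th difference of $f$, with $k$ larger than the degree and a small enough step. Then $g$ is nonzero, has a gap, and satisfies $N_g\le N_f$. Lemma 4 below applies with $\rho_n=R_n(f)$. □

**A quasi-analytic class.** Fix a rate $r_n$, and consider all densities with $R_n(f)=O(r_n)$. *Two members of this class that agree on an interval must be identical if and only if the series in (3) diverges.* If the series converges, the density of Theorem 3 and a small translate of it are a counterexample. Conversely, let $f^{(1)}\ne f^{(2)}$ be members that agree on an interval. Then $g=(f^{(1)}-f^{(2)})/2$ has a gap, and $N_g\le N_{f^{(1)}}+N_{f^{(2)}}$. By Theorem 1, Lemma 4 applies with $\rho_n=R_n(f^{(1)})+R_n(f^{(2)})$, and (3) follows. This is an analogue of the Denjoy–Carleman theorem, with the rate of estimation in place of bounds on derivatives. □

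**Limitations.** The constants depend upon $f$. We do not know whether Theorem 2 extends to all densities that vanish on a set of positive measure. □

## 4. Lemmas, and proofs of the lower bounds.

In the first two lemmas, $J=J_n(f,K)$. By Jensen's inequality, $\int|K*f-f|\le J$. Hence

$$\sup_t|\varphi(t)|\,|1-\hat K(t)|\le J,\qquad\mathbf E\int|f_n-K*f|\le2J.\tag{4}$$

LEMMA 1. *For all $f$, $K$ and $n$,*

$$\frac1n\int\mathbf E\Big(\sum_{i=1}^nK(x-X_i)^2\Big)^{1/2}dx\le30J .$$

PROOF. For independent zero mean variables $Y_i$, symmetrization and Khintchine's inequality (Szarek, 1976) give $\mathbf E(\sum Y_i^2)^{1/2}\le\sqrt8\,\mathbf E|\sum Y_i|$. Take $Y_i=K(x-X_i)-K*f(x)$. By the triangle inequality and (4), the left-hand side of the lemma is at most

$$2\sqrt8\,J+\frac1{\sqrt n}\int|K*f|\le2\sqrt8\,J+\frac{1+J}{\sqrt n}.$$

By (1), this is at most $(2\sqrt8+1+\sqrt{528})J\le30J$. □

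LEMMA 2. *For every density $f$ there is a constant $C$ such that, for all $n$ and $K$ with $J\le1/C$, the set $\{|\hat K|\ge1/2\}$ meets at most $CnJ^2$ cells.*

PROOF. Choose $m\ge1$ and a subset $A$ of one cell such that $f\le m$ on $A$ and $p=\int_Af>0$. Put $\theta=1/(2mn)$. Call a function $w$ admissible if $0\le w\le1$ and the integral of $w^2$ over each cell is at most $\theta$.

For admissible $w$ and fixed $x$, let $\xi_i=K(x-X_i)$ and $\zeta_i=w(x-X_i)1_A(X_i)$. Then $0\le\zeta_i\le1$. Since $x-A$ meets at most two cells, $\mathbf E\zeta_i^2\le2m\theta=1/n$. The Cauchy–Schwarz inequality gives

$$\Big(\sum_i\xi_i^2\Big)^{1/2}\ge\sum_i|\xi_i|\,\zeta_i\Big(1+\sum_{l\ne i}\zeta_l^2\Big)^{-1/2}.$$

By independence and Jensen's inequality, the right-hand side has mean at least $n\,\mathbf E\{|\xi_1|\zeta_1\}/\sqrt2$. Integrating over $x$ and using Lemma 1, we obtain

$$\int|K|w\le D\overset{\rm def}{=}43J/p .$$

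Let $D_k$ be the supremum of $\int_k^{k+1}|K|w$ over admissible $w$. The function $w$ can be chosen separately on each cell, so $\sum D_k\le D$.

Remove from the $k$-th cell a set of measure $\theta$ on which $|K|$ is largest, and let $G_k$ be the restriction of $K$ to the rest of the cell. The indicator of the removed set is admissible. So the integral of $|K|$ over that set is at most $D_k$, and $|G_k|\le D_k/\theta$. We claim that

$$\|G_k\|_2\le D_k/\sqrt\theta .$$

If not, $w=\sqrt\theta\,|G_k|/\|G_k\|_2$ is admissible and gives $\sqrt\theta\,\|G_k\|_2\le D_k$, a contradiction.

Next, if $G$ is square integrable and vanishes off $[0,1]$, then, as in Gallagher's (1967) proof of the large sieve,

$$\sum_l\ \sup_{l\le t<l+1}|\hat G(t)|^2\le\int\big(|\hat G|^2+2|\hat G||\hat G'|\big)\le6\pi\|G\|_2^2 .$$

By translation, the resulting bound holds for every $G_k$.

Assume now that $D\le1/4$. Since $|\hat K-\sum\hat G_k|\le D$, we have $|\sum\hat G_k|\ge1/4$ wherever $|\hat K|\ge1/2$. If this set meets $N$ cells, Minkowski's inequality yields

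$$\frac{\sqrt N}4\le\sqrt{6\pi}\sum_k\|G_k\|_2\le\sqrt{12\pi mn}\,D.\qquad\square$$

PROOF OF THEOREM 1. If $J>\min(u/2,1/C)$, then $J$ is at least a constant times $u$. Otherwise, (4) shows that $\{|\varphi|\ge u\}\subset\{|\hat K|\ge1/2\}$, and Lemma 2 gives $N_f(u)\le CnJ^2$. □

We will use the following classical fact (Koosis, 1988, chapter III). If $F\not\equiv0$ is analytic in the upper half-plane, continuous on its closure, and bounded by one, then

$$\int\log\frac1{|F(t)|}\,\frac{dt}{1+t^2}<\infty .\tag{5}$$

LEMMA 3. *Let $g$ have a gap, and let $0<\int|g|\le1$. Let $\nu_j$ be the number of cells in $[2^j,2^{j+1})$ that meet $\{|\hat g|\ge\exp(-2^j)\}$. Then*

$$\sum_{j\ge1}\frac j{j+\nu_j}<\infty .$$

PROOF. Translating $g$, or replacing it by $\overline{g(-x)}$, leaves $|\hat g|$ unchanged. We may thus assume that $g=0$ on $(-a,a)$, where $0<a\le1$, and that $\int_a^\infty|g|>0$. Define

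$$F_+(z)=\int_a^\infty e^{izx}g(x)\,dx\quad(\operatorname{Im}z\ge0),\qquad F_-(z)=-\int_{-\infty}^{-a}e^{izx}g(x)\,dx\quad(\operatorname{Im}z\le0).$$

Then $|F_\pm(z)|\le e^{-a|\operatorname{Im}z|}$, $F_+\not\equiv0$, and $F_+-F_-=\hat g$ on the real line.

The indices with $\nu_j>2^{j/2}$ contribute a finite amount to the series. Fix a large $j$ with $\nu_j\le2^{j/2}$, and put

$$Y=\frac{2^j}{200}\cdot\frac j{j+\nu_j},\qquad q=\Big\lceil\frac{aY}j\Big\rceil,\qquad B(z)=\prod_k\tanh^q\frac{\pi(z-k)}{4Y}.$$

Here $k$ runs over the left endpoints of the $\nu_j$ cells in question, which we call marked. For large $j$, we have $2^{j/2}\le Y\le2^{j-2}$ and $q\le2aY/j$. From the identity

$$|\tanh(x+iy)|^2=\frac{\cosh2x-\cos2y}{\cosh2x+\cos2y},$$

we see that $|\tanh x|\le|\tanh(x+iy)|\le1$ for $|y|\le\pi/4$. So $|B|\le1$ in the strip $|\operatorname{Im}z|\le Y$. Since $\int_0^\infty\log\coth x\,dx=\pi^2/8$, we also have

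$$\int\log\frac1{|B(t+i)|}\,dt\le\pi Yq\nu_j\le\frac\pi{100}\,aY2^j.\tag{6}$$

On a marked cell, $|B|\le Y^{-q}\le e^{-aY/4}$.

Let $t$ lie in the middle half of $[2^j,2^{j+1}]$. Put $z_0=t+i$ and $\Theta(z)=B(z)\exp(-a(z-t)^2/(2Y))$. Cauchy's theorem, applied to the upper and lower halves of the strip, gives

$$2\pi i\,F_+(z_0)\Theta(z_0)=\int_{\operatorname{Im}z=0}\frac{\hat g\,\Theta\,dz}{z-z_0}-\int_{\operatorname{Im}z=Y}\frac{F_+\Theta\,dz}{z-z_0}+\int_{\operatorname{Im}z=-Y}\frac{F_-\Theta\,dz}{z-z_0}.$$

With $x=\operatorname{Re}z$, each of the three numerators is bounded in modulus by

$$e^{-aY/4}\exp\big(-a(x-t)^2/(4Y)\big).$$

On the lines $\operatorname{Im}z=\pm Y$, this follows from $|F_\pm|\le e^{-aY}$. On the real line there are three cases. Outside $[2^j,2^{j+1})$ we have $|x-t|\ge Y$. On the marked cells we use the bound for $B$. On the remaining cells, $|\hat g|<\exp(-2^j)\le e^{-aY/4}$.

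The denominators have modulus at least one, and $|\Theta(z_0)|\ge|B(z_0)|$. Hence, for large $j$,

$$|F_+(t+i)|\,|B(t+i)|\le\frac3{2\pi}\sqrt{\frac{4\pi Y}a}\;e^{-aY/4}\le e^{-aY/5}.$$

Take logarithms, integrate over the middle half, and use (6). This gives

$$\int_{2^j}^{2^{j+1}}\log\frac1{|F_+(t+i)|}\,dt\ge\Big(\frac1{10}-\frac\pi{100}\Big)aY2^j\ge\frac{a\,4^j}{4000}\cdot\frac j{j+\nu_j}.$$

Divide by $4^j$ and sum over $j$. The lemma follows from (5), applied to $F_+(z+i)$. □

LEMMA 4. *Let $g$ be as in Lemma 3. Suppose that $\rho_n\ge c\min(u,\sqrt{N_g(u)/n})$ for some $c>0$, all $n$ and all $0<u\le1$. Then both conclusions of Theorem 2 hold with $\rho_n$ in place of $R_n(f)$.*

PROOF. By Lemma 3, $\nu_j\ge j$ for all $j\ge j_0$, and $\sum_{j\ge j_0}j/\nu_j<\infty$. Put $M_j=N_g(\exp(-2^j))$, so that $M_j\ge\nu_1+\dots+\nu_j$. For $j\ge2j_0$, the Cauchy–Schwarz inequality gives

$$\frac{j^2}{M_j}\le4\sum_{j/2<i\le j}\frac1{\nu_i}.$$

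Each index $i$ occurs on the right for at most $i$ values of $j$. Therefore

$$\sum_{j\ge2j_0}\frac{j^2}{M_j}<\infty,\qquad\frac{j^3}{M_j}\le8\sum_{i>j/2}\frac i{\nu_i}\to0.\tag{7}$$

If $2^{j+2}\le\log n<2^{j+3}$, take $u=\exp(-2^j)\ge n^{-1/4}$. Then

$$n\rho_n^2\ge c^2\min(\sqrt n,M_j).$$

In this range of $n$, $\log\log n\le j+3$, and the sum of $1/(n\log n)$ is bounded by a constant. Both conclusions now follow from (7). □

PROOF OF THEOREM 2. By Theorem 1, Lemma 4 applies with $g=f$ and $\rho_n=R_n(f)$. □

## 5. Two restrictions: fixed shapes and half-lines.

The rates of Theorem 3 are lost if the shape of the kernel is fixed, or if the gap is unbounded. Given Lemma 2, this is a consequence of classical theorems.

THEOREM 4. *Assume one of the following.*

*A. The density $f$ vanishes on a half-line, and $\rho_n=R_n(f)$.*

*B. The density $f$ has a gap, $L$ is any fixed kernel, and $\rho_n=\inf_{h>0}J_n(f,L_h)$.*

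*Then $n\rho_n^2/\log n\to\infty$ and $\sum(n\rho_n)^{-2}<\infty$.*

*Conversely, if $r_n$ is a rate with $\sum(nr_n)^{-2}<\infty$, then a standard kernel estimate has expected $L_1$ error $O(r_n)$ for some density with compact support.*

PROOF. The converse is proved in section 6. For the direct part, it suffices to find $c>0$ and a nondecreasing sequence $M_k$ with $\sum1/M_k<\infty$ such that

$$\rho_n\ge c\min\big(e^{-k},\sqrt{M_k/n}\big)\qquad(n,k\ge1).\tag{8}$$

Indeed, such a sequence has $M_k/k\to\infty$, and the choice $k=\lfloor\frac14\log n\rfloor$ gives $n\rho_n^2\ge c^2\min(\sqrt n,M_k)$. The sum of $1/n$ over the $n$ that share a value of $k$ is bounded, and both assertions follow.

In case A, take $M_k=N_f(e^{-k})$, so that (8) is Theorem 1. After a translation and possibly a reflection of $f$, (5) applies to $\varphi$. The complement of $\{|\varphi|<e^{-k}\}$ has measure at most $M_k$. Hence

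$$\infty>\int\log\frac1{|\varphi(t)|}\,\frac{dt}{1+t^2}\ge\sum_{k\ge1}\int_{|t|>M_k/2}\frac{dt}{1+t^2},$$

and $\sum1/M_k<\infty$.

In case B, take $M_k=1+\sup\{|t|:|\varphi(t)|\ge e^{-k}\}$. There are $0<t_1\le t_2$ with

$$[-t_1,t_1]\subset\{|\hat L|\ge1/2\}\subset[-t_2,t_2].$$

Suppose that $J=J_n(f,L_h)\le\min(e^{-k}/2,1/C)$, with $C$ from Lemma 2. Then (4) gives $M_k\le1+t_2/h$, and Lemma 2 gives $\max(1,2t_1/h)\le CnJ^2$. This proves (8).

A theorem of Levinson (1940) states that if a nonzero integrable function has a gap, and its transform is $O(e^{-\theta(t)})$ as $t\to\infty$ with $\theta\ge0$ nondecreasing, then $\int_1^\infty\theta(t)t^{-2}dt<\infty$. We apply it with $\theta(t)=-\log\sup_{s\ge t}|\varphi(s)|$, which is finite because $f$ is not analytic. Since $\theta(t)\ge k$ for $t\ge M_k$, the integral is at least $\sum1/M_k$. □

## 6. Can the bounds be reached?

If $f$ has a finite second moment, then the Cauchy–Schwarz inequality and $1+(x+y)^2\le2(1+x^2)(1+y^2)$ give

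$$\mathbf E\int|f_n-K*f|\le\int\sqrt{\frac{K^2*f}n}\le\left(\frac{2\pi}n\int(1+x^2)f\int(1+x^2)K^2\right)^{1/2}.\tag{9}$$

**THE RATES OF THEOREM 4.** Put $T_j=4^jr_{4^j}^2$. This sequence is nondecreasing. The sum of $(nr_n)^{-2}$ over $4^{j-1}<n\le4^j$ is at least $3/(4T_j)$, so $\sum1/T_j<\infty$. Let $g_j$ be the uniform density on $[-1/T_j,1/T_j]$. Then $f=g_1*g_2*\cdots$ has compact support.

Let $\hat L$ be even and infinitely differentiable, equal to one on $[-1,1]$ and to zero off $[-2,2]$. Then $1-\hat L(ht)=(1-\hat L(ht))(1-\hat L(2ht))^j$ for every $j$. Consequently,

$$\int|f-L_h*f|\le\Big(1+\int|L|\Big)\prod_{i=1}^j\int|g_i-L_{2h}*g_i| .$$

The total variation of $g_i$ is $T_i$, so the $i$-th factor is at most $2hT_i\int|xL|$. For $4^j\le n<4^{j+1}$, choose $h=1/(4T_j\int|xL|)$. The bias is then $O(2^{-j})$, and (9) is $O(\sqrt{T_j/n})$. Both are $O(r_n)$. This completes the proof of Theorem 4. □

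**THE RATES OF THEOREM 3.** We start from a smooth function with a gap. We then replace its high frequency part by a function that has the same values near the gap, but uses only a sparse set of narrow bands. In what follows, constants may depend upon the sequence $r_n$.

**A weight.** Put $n_k=2^{2^k}$ and $b_k=n_kr_{n_k}^2$. The $b_k$ are nondecreasing. Grouping the terms of (3) into the blocks $n_{k-1}<n\le n_k$ shows that $\sum k^2/b_k<\infty$. For $j\ge1$, let

$$\varepsilon_j=\frac1{j^2}+\sum_{k\ge j/8}\frac k{b_k}.$$

This sequence is decreasing and summable. Keeping only the terms with index between $k/2$ and $k$, we find that

$$\varepsilon_{4k}\ge\frac{k^2}{4b_k}.\tag{10}$$

Define $\omega(t)=\sup_{j\ge1}\varepsilon_j\min(|t|,2^j)$. This function is continuous, even, subadditive, and nondecreasing in $|t|$. Also,

$$\frac{2^j}{j^2}\le\varepsilon_j2^j\le\omega(2^j)\le\sum_{i\le j}\varepsilon_i2^i .$$

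Hence $\int e^{-\omega}<\infty$ and $\sum2^{-j}\omega(2^j)<\infty$.

For each $j\ge j_0$, take $\lceil2\omega(2^{j+1})\rceil$ copies of the uniform density on $[-e2^{-j},e2^{-j}]$, and let $\chi$ be the convolution of all these densities. If $j_0$ is large, $\chi$ is an even density vanishing off $[-1/2,1/2]$. For $2^j\le|t|<2^{j+1}$, each copy with index $j$ has transform at most $1/e$ in modulus. So $|\hat\chi(t)|\le e^{-2\omega(t)}$ for large $|t|$, and

$$\int|\hat\chi|\,e^\omega<\infty.\tag{11}$$

**An algebra.** Let $I=[-3,3]$. Let $\mathcal A$ consist of the functions on $I$ of the form $\gamma(x)=\int e^{itx}d\mu(t)$, where $\mu$ is a complex measure with $\int e^\omega d|\mu|<\infty$. Let $\|\gamma\|$ be the infimum of the last integral over all such representations.

Since $\omega$ is subadditive, these measures form a Banach algebra under convolution, and $\mathcal A$ is its quotient by a closed ideal. Thus $\mathcal A$ is a Banach algebra under pointwise multiplication. We have $\sup_I|\gamma|\le\|\gamma\|$ and $\|e^{itx}\|\le e^{\omega(t)}$.

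The function $x$ agrees on $I$ with $(x1_{[-4,4]})*\chi$, so it belongs to $\mathcal A$ by (11). Let $A$ be its norm. The exponential series shows that $t\mapsto e^{itx}$ is continuous in $\mathcal A$, and that

$$\|e^{itx}-1\|\le e^{A|t|}-1.\tag{12}$$

Finally, let $W$ be the convolution of $(\sin(x/4)/x)^4$ with $1_{[-1,1]}$, normalized so that $W(0)=1$. Then $\hat W$ vanishes off $[-1,1]$, and $(1+|x|)^4W(x)$ lies between two positive constants. By (12) and Fourier inversion, $\|W(\eta x)-1\|\to0$ as $\eta\to0$.

LEMMA 5. *There exist a symmetric set $\Lambda$ of integers and constants $0<\eta_0\le1/2$ and $C$ with the following properties, where $\eta_\lambda=\eta_0/(1+\lambda^2)$.*

*(i) For $k\ge1$, $\Lambda$ has at most $Cb_k$ points in $[-2^{4k},2^{4k}]$.*

*(ii) Every $\gamma\in\mathcal A$ agrees on $I$ with a series $H=\sum_{\lambda\in\Lambda}H_\lambda$ of continuous functions on the real line such that $\hat H_\lambda(t)=0$ for $|t+\lambda|>2\eta_\lambda$, and*

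$$\sum_{\lambda\in\Lambda}e^{\omega(\lambda)/2}\sup_x\frac{|H_\lambda(x)|}{W(x)}\le C\|\gamma\|.\tag{13}$$

PROOF. Choose $\eta_0\le1/(8A)$ so small that $\|W(\eta x)-1\|\le1/9$ for $0<\eta\le\eta_0$. Choose an integer $\kappa$ with $2^{-\kappa}e^{8A}\le1/8$. A number $0<\delta\le1$ will be fixed below. Put

$$s_j=\lceil\delta\varepsilon_j2^j/j\rceil\qquad(j\ge1).$$

Let $\Lambda$ consist of zero, the points $2^j,\ 2^j+s_j,\ 2^j+2s_j,\dots$ that are less than $2^{j+1}$, for all $j\ge1$, and their negatives. By (10) and the monotonicity of $\varepsilon_j$, the number of points in (i) is at most

$$1+2\sum_{j\le4k}\Big(1+\frac j{\delta\varepsilon_j}\Big)=O\Big(\frac{k^2}{\varepsilon_{4k}}\Big)=O(b_k).$$

For (ii), we first approximate a single exponential $e^{itx}$. Let $s=s_j$ if $2^j\le|t|<2^{j+1}$ with $j\ge1$, and let $s=2$ if $|t|<2$. Among the points of $\Lambda$ in the closed interval between $0$ and $t$, let $\lambda$ be the one nearest to $t$. Then $|t-\lambda|\le s$ and $\omega(\lambda)\le\omega(t)$. Write

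$$\eta=\eta_\lambda,\qquad M=\kappa s,\qquad\alpha=\frac{(t-\lambda)M}\eta,\qquad v(x)=e^{i\eta x/M}-1 .$$

On $I$ we have $e^{itx}=e^{i\lambda x}(1+v)^\alpha$. We truncate the binomial series and define, for all real $x$,

$$Q_t(x)=e^{i\lambda x}\sum_{p=0}^M\binom\alpha p v(x)^p,\qquad P_t(x)=W(\eta x)\,Q_t(x).$$

The frequencies of $Q_t$ lie in $[\lambda,\lambda+\eta]$, so the transform of $P_t$ has the support required of $\hat H_\lambda$. We will use twice the inequality

$$\sum_{p\ge0}\left|\binom\alpha p\right|y^p\le(1-y)^{-|\alpha|}\le e^{2y|\alpha|}\qquad(0\le y\le1/2).\tag{14}$$

By (12), $\|v\|\le2A\eta/M$. Taking $y=4A\eta/M$ in (14), we get

$$\|e^{itx}-Q_t\|\le e^{\omega(\lambda)}\,2^{-M}e^{8As}\le\tfrac18e^{\omega(t)}.$$

In particular $\|Q_t\|\le\frac98e^{\omega(t)}$. By the choice of $\eta_0$,

$$\|e^{itx}-P_t\|\le\tfrac14e^{\omega(t)}.\tag{15}$$

On the whole line, $|v|\le2$. Taking $y=\eta/M$ in (14), we get $|Q_t|\le(2M/\eta)^Me^{2s}$. Also, $W(\eta x)/W(x)$ is at most a constant times $\eta^{-4}$. For $2^j\le|t|<2^{j+1}$, both $\log(2M)$ and $\log(1/\eta)$ are at most a constant times $j$, uniformly in $\delta\le1$. So there is a constant $C_1\ge1$, independent of $\delta$, such that

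$$\log\sup_x\frac{|P_t(x)|}{W(x)}\le C_1js_j\le C_1j+C_1\delta\,\omega(t).$$

Now fix $\delta=1/(4C_1)$. Since $\omega(t)\ge2^j/j^2$, the difference $C_1j-\omega(t)/4$ is bounded above. The ratio $|P_t|/W$ is uniformly bounded for $|t|<2$. Thus, for all $t$,

$$e^{\omega(\lambda)/2}\sup_x\frac{|P_t(x)|}{W(x)}\le C_2e^{\omega(t)}.\tag{16}$$

Given $\gamma\in\mathcal A$, take a representing measure with $\int e^\omega d|\mu|\le2\|\gamma\|$, and put $H^{(1)}=\int P_t\,d\mu(t)$. Splitting the integral according to the value of $\lambda$ expresses $H^{(1)}$ as a series of the required kind. By (16), it satisfies (13) with constant $2C_2$.

The map $t\mapsto e^{itx}-P_t$ is piecewise continuous in $\mathcal A$, so (15) can be integrated. This gives $\|\gamma-H^{(1)}\|\le\|\gamma\|/2$. Repeat the procedure with $\gamma-H^{(1)}$ in place of $\gamma$ to obtain $H^{(2)}$, and so on. The sum $H=\sum_lH^{(l)}$ equals $\gamma$ on $I$ and satisfies (13) with constant $4C_2$. Its components converge in $L_1$, so their transforms have the required supports. □

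**The density.** Let $\beta=1_{[-3/2,3/2]}*\chi$. Then $0\le\beta\le1$, $\beta=1$ on $[-1,1]$, and $\beta=0$ off $[-2,2]$. Write $\beta=\beta_T+\gamma_T$, where $\beta_T$ is the inverse transform of $\hat\beta1_{[-T,T]}$. Both terms are real. By (11), $\sup_x|\gamma_T(x)|$ and $\|W\gamma_T\|$ tend to zero as $T\to\infty$.

Apply Lemma 5 to $\gamma=W\gamma_T$, with $T$ so large that $|\gamma_T|\le1/4$ and $|H|\le W/4$ on the whole line. Define

$$f_0=W(1-\beta_T)-\operatorname{Re}H .$$

On $I$ we have $f_0=W(1-\beta)$, which is nonnegative and vanishes on $[-1,1]$. Off $I$ we have $f_0=W(1+\gamma_T)-\operatorname{Re}H$, which lies between $W/2$ and $3W/2$. Hence $f=f_0/\int f_0$ is a density with a finite second moment, and $f=0$ on $[-1,1]$. Its characteristic function vanishes off

$$[-T-1,T+1]\ \cup\ \bigcup_{\lambda\in\Lambda}[\lambda-2\eta_\lambda,\lambda+2\eta_\lambda],$$

a set of finite measure.

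**The kernels.** For $n_k\le n<n_{k+1}$, $k\ge1$, let $E$ be the union of $[-T-1,T+1]$ and the intervals $[\lambda-1,\lambda+1]$ with $\lambda\in\Lambda$, $|\lambda|\le2^{4k}$. Define $K$ by

$$\hat K(t)=\max\big(0,\,1-\operatorname{dist}(t,E)\big).$$

This function is even, and both it and its derivative are bounded by one. By Lemma 5(i), its support has measure $O(b_k)$. Parseval's identity gives $\int(1+x^2)K^2=O(b_k)$, and so $\int|K|=O(\sqrt{b_k})$. Since $\hat K(0)=1$, $K$ is a kernel. By (9),

$$\mathbf E\int|f_n-K*f|=O\big(\sqrt{b_k/n}\big).$$

Convolution with $K$ reproduces $W(1-\beta_T)$ and every $\operatorname{Re}H_\lambda$ with $|\lambda|\le2^{4k}$. By (13), the remaining terms of $f_0$ have total $L_1$ norm $O(\exp(-\omega(2^{4k})/2))$. This is $O(n^{-1/2})$, because $\omega(2^{4k})\ge2^{4k}/(4k)^2$ and $\log n<2^{k+1}$. Therefore

$$\int|f-K*f|\le\Big(1+\int|K|\Big)\,O(n^{-1/2})=O\big(\sqrt{b_k/n}\big).$$

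Finally, $b_k\le nr_n^2$, so $J_n(f,K)=O(r_n)$. Theorem 3 is proved. □

## 7. References.

M. Benedicks, "The support of functions and distributions with a spectral gap," *Mathematica Scandinavica*, vol. 55, pp. 285–309, 1984.

J. E. Chacón, J. Montanero and A. G. Nogales, "A note on kernel density estimation at a parametric rate," *Journal of Nonparametric Statistics*, vol. 19, pp. 13–21, 2007.

K. B. Davis, "Mean integrated square error properties of density estimates," *Annals of Statistics*, vol. 5, pp. 530–535, 1977.

L. Devroye, "Asymptotic performance bounds for the kernel estimate," *Annals of Statistics*, vol. 16, pp. 1162–1179, 1988.

L. Devroye, "A universal lower bound for the kernel estimate," *Statistics and Probability Letters*, vol. 8, pp. 419–423, 1989.

L. Devroye, "A note on the usefulness of superkernels in density estimation," *Annals of Statistics*, vol. 20, pp. 2037–2056, 1992.

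L. Devroye and L. Györfi, *Nonparametric Density Estimation: The $L_1$ View*, John Wiley, New York, 1985.

P. X. Gallagher, "The large sieve," *Mathematika*, vol. 14, pp. 14–20, 1967.

A. E. Ingham, "A note on Fourier transforms," *Journal of the London Mathematical Society*, vol. 9, pp. 29–32, 1934.

P. P. Kargaev, "The Fourier transform of the characteristic function of a set, vanishing on an interval," *Matematicheskii Sbornik*, vol. 117, pp. 397–411, 1982.

P. Koosis, *The Logarithmic Integral I*, Cambridge University Press, Cambridge, 1988.

N. Levinson, *Gap and Density Theorems*, American Mathematical Society, New York, 1940.

A. Poltoratski, "Spectral gaps for sets and measures," *Acta Mathematica*, vol. 208, pp. 151–209, 2012.

S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Mathematica*, vol. 58, pp. 197–208, 1976.

G. S. Watson and M. R. Leadbetter, "On the estimation of the probability density, I," *Annals of Mathematical Statistics*, vol. 34, pp. 480–491, 1963.
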